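# Exact Unlearning of K-means++ without Assumptions on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated clustering framework of Pan et al. (2023), each client holds a $K$-means++ initialization and must redraw part of it when one of its centroids is removed. Their bound on the expected time to unlearn $R$ adversarially chosen points is $O(RK^3\epsilon_1\epsilon_2d)$. It depends on the imbalance of the clusters and assumes that outliers are essentially absent. We remove both restrictions. For every dataset of $n$ points and every request, we unlearn exactly in expected time $O\big((R\log K+K)Kd\log n\big)$, while training still takes $O(nKd)$. For random removals our time is never of larger order than their $O(RK^2d)$, and it is $O(RKd\log^2K)$ once $n\ge K^2$. Exactness covers the entire stored state. The general bound also holds for insertions and for requests chosen after seeing earlier centroids. Lower bounds show that the term $RK$ is necessary in general metric spaces, that the term $K^2$ is necessary for adaptive requests, and that the dependence on $\log n$ is necessary for comparison-based algorithms.

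## 1 Introduction

Data protection laws allow people to withdraw their records, and a model trained on those records should then cease to depend on them. *Exact machine unlearning* (Cao & Yang, 2015; Ginart et al., 2019) asks that the updated model have the same distribution as a model trained without the withdrawn records. Retraining achieves this, so the question is how much faster it can be done.

Pan et al. (2023) studied this question for federated clustering (FC). Their clients run the $K$-means++ initialization (Arthur & Vassilvitskii, 2007), whose centroids are data points. A client keeps its centroids unless one is removed, in which case it redraws that centroid and all later ones by scanning its data. Their theorem on the expected removal time shows that such scans are rare when the removed points are random, or when the clusters are balanced and free of outliers.

Outside these cases a scan can be needed every time. Among the points $\xi,\xi^2,\dots,\xi^n$ on the line, with $\xi$ large, the largest is almost always a centroid. Removing the points in decreasing order therefore forces a scan at nearly every request. On any dataset, a requester who sees the centroids can do the same by asking to remove one. Our approach is to make redrawing cheap.

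We make the following contributions. **1)** We construct a linear-size index from which an exact $K$-means++ sample can be drawn in expected time $O(K^2d\log n)$, in any metric space. **2)** We show how to repair this index so that it is distributed exactly as a freshly built one. This yields our main result, Theorem 5.2, summarized in Table 1. No bound depends on cluster sizes, outliers or the ratio of the largest to the smallest distance. **3)** We carry the result over to one-shot FC with secure aggregation. **4)** We prove three lower bounds, one for each main ingredient of the removal time.

**Table 1.** Expected time to unlearn $R$ points from a $K$-means++ initialization. The parameters $\epsilon_1,\epsilon_2\ge1$ measure imbalance and the outlier threshold. Every entry can be capped at $O(nKd)$ by retraining.

| Request | Pan et al. (2023) | This paper |
|---|---|---|
| Random | $O(RK^2d)$ | $O(RK^2d)$, and $O(RKd\log^2K)$ if $n\ge K^2$ |
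| Adversarial, no outliers | $O(RK^3\epsilon_1\epsilon_2d)$ | $O((R\log K+K)Kd\log n)$ |
| Adversarial, arbitrary data | $O(nKd)$ | $O((R\log K+K)Kd\log n)$ |
| Adaptive, arbitrary data | not covered | $O((R\log K+K)Kd\log n)$ |

## 2 Related Works

**Unlearning for clustering.** Ginart et al. (2019) designed quantized and divide-and-conquer variants of $K$-means that support deletion. Yoshida & Ito (2022) proved that $K$-means++ is stable under a random deletion. The closest work is Pan et al. (2023), whose rule of keeping a prefix of the centroids we reuse. Reddy et al. (2026) extend that framework to socially fair clustering, and rerun the seeding on every local dataset touched by a request. Unlearning by maximal coupling, with exactness of the stored state, is due to Ullah et al. (2021). Exactness of the state is a form of history independence (Naor & Teague, 2001). Adaptive requests were studied by Gupta et al. (2021).

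**Fast seeding.** Bachem et al. (2016) and Cohen-Addad et al. (2020) accelerate $K$-means++ by drawing candidates from a cheaper distribution. Shah et al. (2025) obtain exact samples by rejection from a structure that supports fast updates. Their sampling time is $\tilde O(\kappa K^2d)$, where $\kappa$ is the ratio of the optimal 1-means cost to the optimal $K$-means cost and can be arbitrarily large. Our sampler uses their triangle-inequality proposal with many reference points in place of one, which eliminates $\kappa$.

**Dynamic clustering.** Constant-factor solutions and coresets can be maintained in $\tilde O(K)$ time per update (Bhattacharya et al., 2023; 2025; Dupré la Tour et al., 2024; Fan, 2026). These results control the cost of the solution, whereas unlearning requires control of its distribution. Our index draws on the successive sampling of Mettu & Plaxton (2004) and on the truncated greedy independent sets that Bateni et al. (2023) maintain at every distance scale for $K$-center. The stability of random greedy independent sets is due to Censor-Hillel et al. (2016), and Dalirrooyfard et al. (2024) analyze the greedy process with a martingale. The new ingredients here are a stable choice of distance scale and a coupling under which changes do not multiply from one scale to the next.

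## 3 Preliminaries

A dataset $\mathcal X$ is a finite set of distinct points in a metric space. One evaluation of $\operatorname{dist}$ takes time $O(d)$, as in $\mathbb R^d$. For a set of centroids $\mathbf C$, let
$$\phi(\mathcal X;\mathbf C)=\sum_{x\in\mathcal X}\operatorname{dist}(x,\mathbf C)^2,$$
and let $\phi^*(\mathcal X)$ be the optimal value over sets of at most $K$ centroids. Throughout, $K\ge2$.

By $K$-means++ we mean the initialization procedure. It draws the first centroid uniformly from $\mathcal X$, and each further one with probability $\operatorname{dist}(x,\mathbf C)^2/\phi(\mathcal X;\mathbf C)$, where $\mathbf C$ holds the earlier ones. It stops after $\min\{K,|\mathcal X|\}$ draws.

Points are accessed by identifier in constant time. Real arithmetic, comparisons, $\exp$, $\ln$ and uniform random numbers have unit cost.

**Exact unlearning.** A request changes $\mathcal X$ into $\mathcal X'$ by removing or inserting points. We write $R=|\mathcal X\triangle\mathcal X'|\ge1$ and $n=|\mathcal X\cup\mathcal X'|$. A mechanism is *exact* if its centroids after each request have the $K$-means++ distribution on the current dataset. It is *state-exact* if, in addition, everything it stores is distributed as after training on that dataset. Here the state consists of the stored sets and lists, and their layout in memory is not modeled.

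**Random, adversarial and adaptive removal.** A *random* request removes a uniformly random $R$-subset. *Adversarial* requests are arbitrary but independent of the mechanism's randomness. *Adaptive* requests may depend on all centroids released earlier. For these, exactness must hold conditionally on the earlier centroids and on all requests so far.

## 4 A Sampling Index for K-means++

The index partitions the data into *cells*. Each cell $V_b$ has a *pivot* $b\in V_b$ and a radius $r_b$, and all its points lie within $r_b$ of $b$. Set
$$s=16K,\qquad m=2^{12}s.$$
Algorithm 1 is a Markov chain whose state $(A,r)$ consists of the unassigned points and the current radius. The value $r=\bot$ means that a radius must be chosen. A state is *terminal* if $A=\varnothing$, or if $r=\bot$ and $|A|<s$. The density $p_S$ is defined in Section 4.1.

> **Algorithm 1: Build$(A,r)$**
>
> 1. While $(A,r)$ is not terminal, take one of the following steps.
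>    - *Radius step* (if $r=\bot$). Draw a uniform $s$-subset $S\subseteq A$ and $u\sim p_S$. Set $r=2e^u$. Record $(S,u)$.
>    - *Pivot step* (otherwise). Draw $b$ uniformly from $A$. Remove $V_b=\{x\in A:\operatorname{dist}(x,b)\le r\}$ from $A$ and set $r_b=r$. Toss a coin with heads probability $1/m$, and on heads set $r=\bot$. Record the cell and the coin.
> 2. Record each remaining point as a singleton cell of radius $0$.

The index of $\mathcal X$ is the list of records made by Build$(\mathcal X,\bot)$. A *phase* is a radius step together with the pivot steps that use its radius. A point is *marked* if it is the pivot of a cell or belongs to a recorded sample $S$. Let $H$ count the marked points with multiplicity, so that $H$ is the number of cells plus $s$ times the number of phases.

Training builds the index and then calls Seed$(\varnothing)$.

> **Algorithm 2: Seed$(\mathbf C)$**
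>
> 1. If $\mathbf C$ is empty, choose a cell with probability proportional to its size and add a uniform point of it to $\mathbf C$.
> 2. While $|\mathbf C|<\min\{K,|\mathcal X|\}$, let $g_b=(r_b+\operatorname{dist}(b,\mathbf C))^2$ and repeat the following trial until it succeeds. Choose a cell with probability proportional to $|V_b|g_b$, choose $x\in V_b$ uniformly, and append $x$ to $\mathbf C$ with probability $\operatorname{dist}(x,\mathbf C)^2/g_b$.

### 4.1 A Stable Choice of Radius

The radius should be comparable to a typical nearest-neighbor distance in $S$. It should also rarely change when one point of $S$ is replaced. A quantile of the nearest-neighbor distances fails the second requirement, since one point can be the nearest neighbor of all the others. We therefore combine two statistics. Replacing a point changes almost all nearest-neighbor distances by a factor of at most two, and it shifts the sorted edge lengths of a greedy matching by at most one position.

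For $z\in S$, let $\nu_S(z)=\operatorname{dist}(z,S\setminus\{z\})$. Go through the pairs of $S$ by increasing distance, breaking ties by identifiers, and match a pair whenever both its points are unmatched. Let $\ell_1\le\dots\le\ell_{8K}$ be the lengths of the matched pairs. For $\theta=0,\dots,K+1$, define
$$I_\theta=\big[\ln\ell_{2K+1-\theta},\ 1+\ln\ell_{5K+\theta}\big],\qquad w_S(u)=\sum_{z\in S}e^{-|u-\ln\nu_S(z)|/s},\qquad Z_\theta=\int_{I_\theta}w_S .$$
The intervals $I_\theta$ increase with $\theta$. Finally, set
$$p_{S,\theta}=\frac{w_S\mathbf 1_{I_\theta}}{Z_\theta},\qquad p_S=\frac1K\sum_{\theta=1}^Kp_{S,\theta}.$$

**Lemma 4.1.** *Let $S$ and $S'$ be sets of $s$ points, let $u\sim p_S$, and let $r=2e^u$.*

1. *At least $2K$ points $z\in S$ satisfy $\nu_S(z)\le r/2$.*
2. *Some $4K$ points of $S$ are pairwise more than $r/6$ apart.*
3. *The total variation distance between $p_S$ and $p_{S'}$ is $O(|S'\setminus S|\log K/K)$.*
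4. *After $O(K^2d)$ preprocessing, $p_S$ can be evaluated and sampled in time $O(K)$.*

The proof is in Appendix A.

### 4.2 Performance Analysis

The quality of an index is measured by $\Phi=\sum_b|V_b|r_b^2$.

**Lemma 4.2.** *For every dataset $\mathcal X$ and every fixed nonempty set $\mathbf C$ of at most $K$ points, $\mathbb E\,\Phi=O(\phi(\mathcal X;\mathbf C))$.*

As a result, the trials in Seed succeed after a constant number of attempts on average. The proof is in Appendix B.

### 4.3 Complexity Analysis

Write $\Lambda=\log(2+n/K)$.

**Lemma 4.3.** *Let $|\mathcal X|\le n$.*

1. *From any state, Build$(A,r)$ takes expected time $O(|A|Kd)$. The index of $\mathcal X$ has expected size $O(n)$, and $\mathbb E H^2=O(K^2\Lambda^2)$.*
2. *For every realization of the index, Seed$(\mathbf C)$ extends $\mathbf C\subseteq\mathcal X$ exactly as $K$-means++ would. Its expected time, averaged over the index, is $O(K^2d\Lambda)$.*

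The proof is in Appendix C. By part 2, the centroids are independent of the index, so releasing them reveals nothing about its random choices.

## 5 Machine Unlearning via Index Repair

Algorithm 3 replays the *old run* of Build on $\mathcal X$ from its records, and generates a *new run* on $\mathcal X'$ alongside it. Their states are $(A,r)$ and $(A',r')$. We write
$$W=A\cup A',\qquad D=A\triangle A'.$$
When the runs share a pivot, the old cell is reused and only the points of $D$ are examined.

> **Algorithm 3: Repair**
>
> 1. If the request only removes unmarked points, delete them from their cells and stop.
> 2. Set $(A,r)=(\mathcal X,\bot)$ and $(A',r')=(\mathcal X',\bot)$. While $r=r'$ and neither state is terminal, take one of the following steps, keeping only the records of the new run.
>    - *Joint radius step* (if $r=\bot$).
>      - Read the next old record $(S,u)$. Starting from $S$, process the points of $A'\setminus A$ by reservoir sampling to obtain an $s$-subset $S_W$ of $W$.
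>      - Complete $S_W\cap A'$ to an $s$-set $S'$ with a uniform subset of $A'\setminus S_W$.
>      - With probability $\min\{1,p_{S'}(u)/p_S(u)\}$, set $u'=u$. Otherwise draw $u'\sim p_{S'}$ until a draw is accepted, accepting with probability $\max\{0,1-p_S(u')/p_{S'}(u')\}$. Set $r=2e^u$ and $r'=2e^{u'}$.
>    - *Joint pivot step* (otherwise). With probability $|A'\setminus A|/|W|$, draw $b$ uniformly from $A'\setminus A$ and toss a fresh coin. Otherwise read the next old pivot $b$ and its coin. Each run whose unassigned set contains $b$ takes a pivot step with this pivot and coin.
> 3. Erase the unread old records and run Build$(A',r')$.

> **Algorithm 4: Unlearn**
>
> 1. Run Repair.
> 2. If requests are non-adaptive and this one only removes points, use the *prefix rule*. Keep the centroids if none was removed. Otherwise call Seed on those that precede the first removed centroid.
> 3. In all other cases, discard the centroids and call Seed$(\varnothing)$.

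### 5.1 Performance Analysis

**Lemma 5.1.** *Algorithm 4 is state-exact over any sequence of requests, including adaptive ones.*

The proof is in Appendix D. Every guarantee for $K$-means++ therefore holds after unlearning. For example, in $\mathbb R^d$ the expected cost is at most $8(\ln K+2)\phi^*(\mathcal X')$ (Arthur & Vassilvitskii, 2007).

### 5.2 Complexity Analysis

**Theorem 5.2.** *Let $\mathcal X$ be any dataset and let $n\ge K$. Training takes expected time $O(nKd)$ and expected space $O(n)$ beyond the data. Algorithm 4 is state-exact and satisfies the following bounds at each request.*

1. *Any adversarial or adaptive request of $R$ removals and insertions takes expected time*
$$O\Big(RKd\,\log K\,\log\frac{2n}R\;+\;K^2d\,\log\frac{2n}K\Big).\tag{1}$$
2. *A random removal of $R$ points, handled with the prefix rule, takes expected time*
$$O\Big(RKd\,\Big(\log^2K+\frac{K^2}n\log^2\frac{2n}K\Big)\Big).\tag{2}$$
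*This is always $O(RK^2d)$, and it is $O(RKd\log^2K)$ when $n\ge K^2$.*

The proof, in Appendix E, rests on two facts. First, while the runs share a radius, the symmetry of the metric makes $|D|$ a supermartingale. Second, every operation whose cost is proportional to $|W|$ occurs with probability proportional to $|D|/|W|$.

**Remark.** Bound (1) is always $O(RK^2d\log n)$. It is therefore at least as good as the adversarial bound of Pan et al., even under their assumptions, whenever $K\epsilon_1\epsilon_2\ge\log n$. For smaller $K\epsilon_1\epsilon_2$ their bound can be better by up to a logarithmic factor. Theorem 6.1 shows that such a factor cannot be avoided on general data in the comparison model. Our constants are large and unoptimized, and we make no empirical claims.

### 5.3 Unlearning Federated Clusters

In the protocol of Pan et al., the data lie in a unit cube of $\mathbb R^d$ and are divided among $L$ clients. Each client rounds its centroids to a grid of step $\gamma$ and weights them by the sizes of its local clusters. The server learns only the sum of these sparse count vectors, through secure aggregation with $O(KL)$ field elements per client. It then clusters the weighted grid points. The objective $\phi_f$ charges each point its squared distance to the server centroid closest to its rounded local centroid.

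We change only the client. It runs our algorithms with $2K$ in place of $K$, and assigns each whole cell to the centroid nearest its pivot. The cluster sizes can then be computed without scanning the data.

**Corollary 5.3.** *The modified protocol is one-shot, sends $O(KL)$ field elements per client, and supports exact unlearning of non-adaptive requests. An affected client with $n\ge K$ points obtains its new weighted centroids within time (1), on arbitrary data. If the server uses $K$-means++, its centroids $\mathbf C_s$ satisfy*
$$\mathbb E\,\phi_f(\mathcal X;\mathbf C_s)=O(\log K)\cdot\big(\phi^*(\mathcal X)+|\mathcal X|\,d\gamma^2\big),$$
*where $\mathcal X$ is the current union of the clients' data.*

The proof is in Appendix F. The factor in front of $\phi^*$ in Pan et al. is $O(\log^2K)$. Saving a logarithm by oversampling is a known technique (Ailon et al., 2009; Aggarwal et al., 2009; Wei, 2016). The new part of the corollary is the removal time.

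## 6 Lower Bounds

The following bounds need only exactness of the centroids. In the *oracle model*, the data are accessed through distance queries. In the *comparison model*, they influence control flow and output identifiers only through binary comparisons of computed real numbers. Our algorithms work in both models.

**Theorem 6.1.**

1. *Let $\lambda\ge1$ and $n\ge800\lambda K$. Suppose an exact mechanism makes at most $\lambda nK$ expected queries when training on any $n$-point metric. Then some removal request, necessarily of $R\le n$ points, needs $\Omega(nK/\lambda)$ expected queries.*
2. *Let $n\ge4K^2$. A mechanism that is exact for adaptive requests needs, on some $n$-point metric, $\Omega(nK^2)$ expected queries for training followed by $\lfloor n/2\rfloor$ single-point removals.*
3. *Let $K=2$. An exact mechanism needs, on some $n$ points of the line, $\Omega(n\log n)$ expected comparisons for training followed by $n-2$ single-point removals.*

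The proof is in Appendix G. For mechanisms that train as fast as $K$-means++, the three parts give costs of $\Omega(K)$ per removed point, $\Omega(K^2)$ per adaptive request, and $\Omega(\log n)$ per request. They hold separately and do not establish the full product of logarithms in (1). We leave open whether the factor $\log K$ is needed, and whether the term $K^2$ is needed for non-adaptive requests.

## A Proof of Lemma 4.1

**Parts 1 and 2.** Since $u\in I_K$, we have $2\ell_{K+1}\le r\le2e\,\ell_{6K}<6\ell_{6K}$. The endpoints of the first $K$ matched pairs give part 1. The $4K$ points still unmatched after $6K$ pairs are pairwise at least $\ell_{6K}$ apart, which gives part 2.

**Part 3.** By the triangle inequality for total variation, we may assume that $S'$ arises from $S$ by replacing one point $x$. Unprimed quantities refer to $S$. Let $M_S(t)$ be the number of matched pairs of length at most $t$.

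*Step 1: the intervals interlace.* Run the greedy matching on $S$ and on $S\setminus\{x\}$ side by side. The two sets of unmatched points always differ in exactly one point. Initially that point is $x$. A pair accepted by only one run must contain the differing point, and its other endpoint then becomes the differing point. Counting unmatched points gives $M_S(t)-M_{S\setminus\{x\}}(t)\in\{0,1\}$. The same holds for $S'$, so $|M_S(t)-M_{S'}(t)|\le1$ for all $t$. Hence $\ell_{i-1}\le\ell_i'\le\ell_{i+1}$, and
$$I_{\theta-1}\subseteq I'_\theta\subseteq I_{\theta+1}\qquad(1\le\theta\le K).\tag{3}$$

*Step 2: the normalizers are large.* We claim that at most $4M_S(2t)$ points have $\nu_S(z)\le t$. On these points, the graph of pairs at distance at most $t$ has no isolated vertex. A minimal edge cover partitions it into stars, each with at least two points and diameter at most $2t$. Once all pairs of length at most $2t$ have been processed, each star has at most one unmatched point. So at least half of these points are matched by then, which proves the claim.

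It follows that at most $8K$ points have $\nu_S(z)<\ell_{2K+1}/2$. At least $10K$ points have $\nu_S(z)\le\ell_{5K}$. Therefore, for at least $2K$ points, $\ln\nu_S(z)$ is within distance $1$ of $I_0$.

Let $\mu_\theta=\min\{|I_\theta|,s\}\ge1$. For each of these $2K$ points, $I_\theta$ has a subinterval of length $\mu_\theta$ lying within $s+1$ of $\ln\nu_S(z)$. On it, the corresponding term of $w_S$ is at least $e^{-(s+1)/s}>1/3$. Conversely, any term of $w_S$ or $w_{S'}$ has integral at most $\min\{|I_\theta|,2s\}\le2\mu_\theta$ over $I_\theta$. Thus
$$\tfrac23K\mu_\theta\le Z_\theta\le2s^2\qquad(0\le\theta\le K+1).\tag{4}$$

*Step 3: the weights are close.* Let $y$ be a nearest neighbor of $x$ in $S$. For $z\in S\setminus\{x,y\}$, we have $\operatorname{dist}(z,y)\le2\operatorname{dist}(z,x)$. Hence $\nu_S(z)\le\nu_{S\setminus\{x\}}(z)\le2\nu_S(z)$. Applying this to $S'$ as well shows that $\nu_{S'}(z)/\nu_S(z)\in[1/2,2]$ for all but two points of $S\cap S'$.

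The terms of these points change by a factor of at most $2^{1/s}\le1+1/s$. Each of $w_S$ and $w_{S'}$ has at most three other terms. By (4),
$$\int_{I_\theta}|w_S-w_{S'}|\le Z_\theta/s+12\mu_\theta\le\varepsilon Z_\theta,\qquad\varepsilon=19/K.\tag{5}$$

*Step 4: averaging over $\theta$.* By (3) and (5), both $Z_\theta$ and $Z'_\theta$ are at most $(1+\varepsilon)Z_{\theta+1}$. Integrating over $I_{\theta-1}$ gives
$$\int\min\{p_{S,\theta},p_{S',\theta}\}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{Z_{\theta-1}}{Z_{\theta+1}}.$$
Since $1-ab\le(1-a)+(1-b)$ for $a,b\le1$, the total variation distance between $p_{S,\theta}$ and $p_{S',\theta}$ is at most $2\varepsilon+\ln(Z_{\theta+1}/Z_{\theta-1})$. The logarithms telescope when we average over $\theta$. By (4), the distance between $p_S$ and $p_{S'}$ is at most
$$\frac{38}K+\frac2K\ln\frac{Z_{K+1}}{Z_0}\le\frac{38+2\ln(768K)}K .$$

**Part 4.** Compute all distances in $S$. Two unmatched points that are each other's nearest unmatched neighbor, under the tie-breaking order, form a pair of the greedy matching. Follow nearest unmatched neighbors until such a pair appears, match it, and resume from the rest of the chain. This finds the matching with $O(s)$ searches of cost $O(s)$ each.

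Next tabulate the $O(Ks)$ integrals of single terms of $w_S$ over the intervals $I_\theta$, all of which have closed forms. Evaluating $p_S$ then takes $O(K)$ time. To sample, choose $\theta$ uniformly, choose a term in proportion to its integral, and invert its distribution function. ∎

## B Proof of Lemma 4.2

Let $N_j$ be the number of unassigned points at the start of phase $j$, with $N_j=0$ if that phase does not occur. Let $\beta=255/256$.

**Lemma B.1.** *Conditionally on the past, a phase starting with $N$ points assigns at least $N/64$ of them with probability at least $1/4$. In particular, $\mathbb E[N_{j+1}\mid\text{the past before phase }j]\le\beta N_j$.*

*Proof.* Let $A$ be the starting set and let $q=N/(32s)$. For $x\in A$, let $\delta(x)$ be the least radius at which the closed ball around $x$ contains more than $q$ points of $A$. At most $q$ points lie strictly closer to $x$ than $\delta(x)$, so
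$$\mathbb P\big(\nu_S(x)<\delta(x)\mid x\in S\big)\le q\,\frac{s-1}{N-1}\le\frac1{32}.$$
Let $\tau$ be the $\lceil N/32\rceil$-th smallest value of $\delta$, and let $G=\{x\in A:\delta(x)\le\tau\}$. Then $|G|\ge N/32$, while fewer than $N/32$ points have $\delta(x)<\tau$. The expected number of $z\in S$ with $\nu_S(z)<\tau$ is thus at most $s/32+s/32=K$. With probability at least $1/2$ there are fewer than $2K$ such points, and then $r\ge2\tau$ by Lemma 4.1(1).

Fix such an $r$. The pivots of the phase are pairwise more than $2\tau$ apart. Those in $G$ are therefore centers of disjoint balls, each containing more than $q$ points of $A$, so there are at most $32s$ of them.

Ignore the coins, and let $T$ be the number of pivot steps needed to assign at least $N/64$ points. Each of these steps picks a point of $G$ with conditional probability at least $1/64$. Hence $\mathbb ET\le64\cdot32s=m/2$. The coins are independent of the pivots, so one of the first $T$ shows heads with probability at most $\mathbb ET/m\le1/2$. ∎

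By Lemma B.1, for any $y>0$ the expected number of phases with $N_j\in(63y/64,y]$ is at most $4$. Since $(63/64)^{45}<1/2$,
$$\mathbb E\,\#\{j:N_j\in(y/2,y]\}\le180.\tag{6}$$

Now let $a(t)=\#\{x\in\mathcal X:\operatorname{dist}(x,\mathbf C)>t\}$, and consider a phase starting with $N$ points. If $r>12t$, Lemma 4.1(2) gives $4K$ sample points that are pairwise more than $2t$ apart. At most $K$ of them are within $t$ of $\mathbf C$, so at least $3K$ sample points are farther than $t$ from $\mathbf C$. Markov's inequality, applied to the number of ordered pairs of such sample points, yields
$$\mathbb P(r>12t)\le\frac{s(s-1)}{3K(3K-1)}\Big(\frac{a(t)}N\Big)^2\le36\Big(\frac{a(t)}N\Big)^2 .$$
The phase contributes at most $Nr^2$ to $\Phi$, and $\mathbb Er^2=144\int_0^\infty2t\,\mathbb P(r>12t)\,dt$. Therefore
$$\mathbb E\,\Phi\le144\int_0^\infty2t\;\mathbb E\sum_{j:N_j>0}\min\Big\{N_j,\frac{36a(t)^2}{N_j}\Big\}\,dt .$$
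For $i\in\mathbb Z$, a phase with $N_j\in(2^{i-1}a(t),2^ia(t)]$ contributes $O(2^{-|i|}a(t))$ to the sum. By (6), the expected sum is $O(a(t))$. Finally, $\int_0^\infty2t\,a(t)\,dt=\phi(\mathcal X;\mathbf C)$. ∎

## C Proof of Lemma 4.3

**Part 1.** The number of pivot steps in a phase, or in what remains of one, is dominated by a geometric variable of mean $m$. Each costs $O(|A|d)$. A radius step costs $O(|A|+K^2d)=O(|A|Kd)$, since $|A|\ge s$. By Lemma B.1 the expected sizes decay geometrically, which gives the time bound. The cells hold $|\mathcal X|$ points and the samples hold at most $\sum_jN_j$, which gives the size bound.

Let $H_j$ be the contribution of phase $j$ to $H$. Given the past and that the phase occurs, $H_j$ has mean $O(K)$ and second moment $O(K^2)$. The phase occurs with probability at most $\min\{1,n\beta^{j-1}/s\}$. Line 2 of Build adds fewer than $s$ cells. By Minkowski's inequality,
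$$(\mathbb EH^2)^{1/2}\le s+O(K)\sum_{j\ge1}\min\{1,n\beta^{j-1}/s\}^{1/2}=O(K\Lambda).$$

**Part 2.** Line 1 of Seed draws a uniform point. For $x\in V_b$, the triangle inequality gives
$$\operatorname{dist}(x,\mathbf C)\le r_b+\operatorname{dist}(b,\mathbf C)\le2r_b+\operatorname{dist}(x,\mathbf C).$$
So the acceptance probability is at most one, and
$$\Gamma:=\sum_b|V_b|g_b\le8\Phi+2\phi(\mathcal X;\mathbf C).\tag{7}$$
A trial returns $x$ with probability $\operatorname{dist}(x,\mathbf C)^2/\Gamma$. The accepted point therefore has the $K$-means++ distribution.

If $|\mathcal X|<s$, all radii are zero and every trial succeeds. Otherwise let $\phi^\circ>0$ be the least cost of a $K$-subset of $\mathcal X$. Given the index, each centroid takes at most $2+8\Phi/\phi^\circ$ expected trials, whatever $\mathbf C$ is. By Lemma 4.2 this quantity has expectation $O(1)$.

For each centroid, updating the values $g_b$ and building an alias table for the cell weights takes $O(Hd)$ time. A trial then takes $O(Kd)$. The expected total is $O(Kd\,\mathbb EH+K^2d)=O(K^2d\Lambda)$. ∎

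## D Proof of Lemma 5.1

**Line 1 of Repair is only a shortcut.** Suppose the request only removes unmarked points, and run lines 2 and 3 instead. By induction, $A'=A\cap\mathcal X'$ and the runs share all samples, radii, pivots and coins. The new state cannot be terminal before the old one, since $A'$ contains the next old sample or pivot. At the end $A'=A$, since the final singletons are marked. The result is the one produced by line 1, so we may ignore that line when studying distributions.

**The index.** The *history* consists of the request, the old records read so far, and the choices made so far in the loop. It determines both states. We prove the following statement.

(★) *Given the history before any iteration, the unread old records are distributed as Build$(A,r)$, and the new records yet to be made are distributed as Build$(A',r')$.*

The first half is the Markov property of Build, because the decision to read a record uses only the history and fresh randomness. For the second half, consider one iteration.

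In a joint radius step, $S$ is uniform in $A$, so $S_W$ is uniform in $W$. The law of $S'$ is then invariant under permutations of $A'$, so $S'$ is uniform in $A'$. Given these sets, $u$ has density $p_S$. The branch that keeps $u$ contributes density $\min\{p_S,p_{S'}\}$ to $u'$, and the other branch contributes $\max\{0,p_{S'}-p_S\}$. Hence $u'\sim p_{S'}$.

In a joint pivot step, $b$ is uniform in $W$ and the coin is independent of $b$. If $b\notin A'$, the new run does not move. Given $b\in A'$, it takes a correctly distributed pivot step.

So in every iteration the new run either stays in place or makes a transition of Build. Each pivot step removes $b$ from $W$, so the number of iterations is bounded. Line 3 makes the second half of (★) true when the loop ends, and backward induction gives it at all earlier times. In particular, the new index is distributed as Build$(\mathcal X',\bot)$.

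**The centroids.** By Lemma 4.3(2), a trained state consists of an index and an independent $K$-means++ sample. Calling Seed$(\varnothing)$ after Repair produces exactly this distribution.

For the prefix rule we follow the argument of Pan et al. Condition on the old and new indices. Since Repair does not use the centroids, they are still a $K$-means++ sample of $\mathcal X$. Given a retained prefix, the next old centroid, conditioned on lying in $\mathcal X'$, has the distribution that $K$-means++ prescribes on $\mathcal X'$. If it lies outside $\mathcal X'$, then it and all later centroids are drawn afresh from the prescribed distributions. Either way the new centroids are a $K$-means++ sample of $\mathcal X'$, independent of the new index.

**Sequences of requests.** Non-adaptive sequences follow by induction. For adaptive ones, suppose that the index has its training distribution conditionally on all requests and earlier centroids. The output of Seed$(\varnothing)$ has the same law for every value of the index. Conditioning on that output, and on the next request chosen from it, therefore leaves the law of the index unchanged. The argument above then applies to that request and continues the induction. ∎

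## E Proof of Theorem 5.2

The claims about training and exactness are Lemmas 4.3 and 5.1. By the last paragraph of Appendix D, the index has its training distribution conditionally on the request, even an adaptive one. We analyze the loop of Repair as if it were always executed.

**Lemma E.1.** *During the loop, $|D|$ is a supermartingale with initial value $R$.*

*Proof.* Radius steps leave $D$ unchanged. Before a pivot step, let $P$ be the number of pairs $(x,y)\in D\times(A\cap A')$ with $\operatorname{dist}(x,y)\le r$.

If $b\in A\cap A'$, both runs remove the ball of radius $r$ around $b$. Every point of $D$ in that ball leaves $D$, and no point enters. If $b\in D$, the only points that can enter $D$ are those of $A\cap A'$ in the ball. Since $b$ is uniform in $W$, the expected change in $|D|$ is at most $(-P+P)/|W|=0$. ∎

Let $\Delta_j$ and $Y_j$ be the values of $|D|$ and $|A|+|A'|$ at the $j$-th joint radius step, both zero if there is no such step. By (★) and Lemma B.1, applied to each run,
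$$\mathbb E[Y_{j+1}\mid\text{the history before the }j\text{-th joint radius step}]\le\beta Y_j.\tag{8}$$
Optional stopping in Lemma E.1, together with $\Delta_j\le Y_j$, gives
$$\mathbb E\Delta_j\le\min\{R,\ 2n\beta^{j-1}\}.\tag{9}$$

**Lemma E.2.** *Let $\mathcal E$ be the event that line 1 of Repair does not apply. Repair takes expected time*
$$O(Kd)\cdot\Big(\mathbb E[H\mathbf 1_{\mathcal E}]+R+\log K\sum_j\mathbb E\Delta_j\Big),$$
*where $H$ refers to the old index.*

*Proof.* Store each cell, and the sets $A\setminus A'$ and $A'\setminus A$, as resizable arrays with position pointers. Each point also stores how often it is marked, so line 1 takes $O(R)$ time. The set $A$ is the union of the unread old cells, and we maintain its size. Thus $A$ and $A'$ can be listed in time $O(|W|)$ when needed.

We call *overhead* a cost of $O(K^2d)$ for each old radius record, $O(1)$ for each old cell, and a further $O(HKd)$ at the end. It totals $O(HKd)$ and is paid only on $\mathcal E$. Apart from overhead, line 3 takes expected time $O(|W|Kd)$ by Lemma 4.3. If the loop ends because $r\ne r'$, we charge this to the step that separated the radii. We now bound the remaining cost of each step, conditionally on the history.

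*Joint radius step.* Preprocessing $p_S$ and $p_{S'}$ is overhead. Reservoir sampling costs $O(|D|)$. Since $S_W\cap A\subseteq S$,
$$\mathbb E|S'\setminus S|\le\mathbb E|S_W\cap D|=s|D|/|W|.$$
We list $A'$ only if $S_W$ meets $D$, which has expected cost $O(s|D|)$.

Given $S$ and $S'$, let $\varepsilon$ be the total variation distance between $p_S$ and $p_{S'}$. The rejection loop is entered with probability $\varepsilon$ and then takes $1/\varepsilon$ expected draws. It therefore has expected cost $O(K)$, and no cost if $D=\varnothing$.

By Lemma 4.1(3), the radii separate with probability $O(\log K\cdot|D|/|W|)$. Including the charge for line 3, the step has expected cost $O(|D|Kd\log K)$.

*Joint pivot step.* If $b\in A\cap A'$, we compute the distances from $b$ to the points of $D$ and edit the old cell in place, in time $O(|D|d)$. With probability $|D|/|W|$ we have $b\in D$, and then we spend $O(|W|d)$. The radii separate only if $b\in D$ and the coin shows heads, which has probability $|D|/(m|W|)$. Including the charge for line 3, the step has expected cost $O(|D|d)$.

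*A whole phase.* A joint pivot step is followed by another in the same phase only if its coin shows tails. The coin is independent of the pivot. By Lemma E.1, the value of $|D|$ before the $t$-th pivot step of phase $j$, taken as zero if that step does not occur, has expectation at most $(1-1/m)^{t-1}\mathbb E\Delta_j$. These pivot steps therefore cost $O(md\,\mathbb E\Delta_j)$ in total, and the phase costs $O(Kd\log K\cdot\mathbb E\Delta_j)$.

*Ending at a terminal state.* In this case $\min\{|A|,|A'|\}\le\min\{s,|\mathcal X|\}\le H$, so $|W|\le H+|D|$. Line 3 costs overhead plus $O(|D|Kd)$, and $\mathbb E|D|\le R$ at the end of the loop by optional stopping.

Summing these costs proves the lemma. ∎

**Arbitrary requests.** By (9), $\sum_j\mathbb E\Delta_j=O(R\log(2n/R))$. By Lemma 4.3, $\mathbb EH=O(K\Lambda)$ and Seed takes expected time $O(K^2d\Lambda)$. Lemma E.2 now gives (1).

**Random removals.** Given the old index, each point is removed with probability $R/n$. So $\mathcal E$ has conditional probability at most $RH/n$, and
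$$\mathbb E[H\mathbf 1_{\mathcal E}]\le\frac Rn\,\mathbb EH^2=O(RK^2\Lambda^2/n).$$
The old centroids are independent of the request and of both indices. Given the request, Seed has expected time $O(K^2d\Lambda)$ whatever prefix it receives, and it is called with overall probability at most $RK/n$. It thus contributes $O(RK^3d\Lambda/n)$.

It remains to sharpen (9). Let $\mathcal E_i$ be the event that phase $i$ is the first phase of the old index that marks a removed point. On $\mathcal E_i$ we have $A'=A\cap\mathcal X'$ at the start of phase $i$, as in Appendix D, so $Y_{i+1}\le2N_i$. Hence
$$\mathbb E[Y_{i+1}\mathbf 1_{\mathcal E_i}]\le\frac{2R}n\,\mathbb E[N_iH_i]=O(RK\beta^i).$$
If joint radius step $i+1$ occurs, the history before it determines $\mathcal E_i$. So (8) gives $\mathbb E[Y_j\mathbf 1_{\mathcal E_i}]=O(RK\beta^j)$ for all $j>i$.

If none of $\mathcal E_1,\dots,\mathcal E_{j-1}$ occurs, then $\Delta_j$ is at most the number of removed points among the $N_j$ unassigned points of the old run. That number has expectation at most $R\beta^{j-1}$. Altogether,
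$$\sum_j\mathbb E\Delta_j\le\sum_j\min\{R,\ O(RKj\beta^j)\}=O(R\log K).$$
Lemma E.2 gives (2). The last two claims hold because $\log^2(2y)/y$ is $O(1)$ for $y\ge1$ and $O(\log^2K/K)$ for $y\ge K$, applied with $y=n/K$. ∎

## F Proof of Corollary 5.3

Each count vector has at most $2K$ nonzero entries, so the aggregation scheme of Pan et al. applies with $2K$ in place of $K$. The vector is a function of the client's index and centroids, and its nonzero entries are computable in time $O(HKd)$. Lemma 5.1 and Theorem 5.2 give the client's exactness and running time. Clients use independent randomness and the server reclusters the new aggregate, so the whole protocol is exact.

Let $\mathbf C^*$ be optimal for $\mathcal X$, and let client $l$ hold $\mathcal X^{(l)}$ with centroids $\mathbf C^{(l)}$. By (7), its assignment of cells to centroids costs at most $8\Phi^{(l)}+2\phi(\mathcal X^{(l)};\mathbf C^{(l)})$. Lemma 4.2 gives $\mathbb E\Phi^{(l)}=O(\phi(\mathcal X^{(l)};\mathbf C^*))$.

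Wei (2016, Corollary 1) shows that in Euclidean space, $2K$ centroids drawn by the $K$-means++ rule have expected cost at most $8\big(1+\frac{1+\sqrt5}2\big)<21$ times the optimal $K$-means cost. Thus $\mathbb E\phi(\mathcal X^{(l)};\mathbf C^{(l)})\le21\phi(\mathcal X^{(l)};\mathbf C^*)$.

Let $y_x$ be the rounded local centroid of $x$, and let $F=\sum_x\|x-y_x\|^2$. Rounding moves a centroid by at most $\gamma\sqrt d/2$. Summing over clients gives $\mathbb EF=O(\phi^*(\mathcal X)+|\mathcal X|d\gamma^2)$.

The server's input is the multiset $\{y_x\}$, on which $\mathbf C^*$ costs at most $2F+2\phi^*(\mathcal X)$. By the guarantee of Arthur & Vassilvitskii,
$$\mathbb E\phi_f\le2\,\mathbb EF+2\cdot8(\ln K+2)\big(2\,\mathbb EF+2\phi^*(\mathcal X)\big).$$
This is the claimed bound. ∎

## G Proof of Theorem 6.1

**Part 1.** We use hidden clusters, as in the static lower bound of Mettu & Plaxton (2004). Let $k=K-1$ and $T=\lceil96\lambda\rceil$. Give the points independent uniform labels in $[Tk]$. Points with equal labels are at distance $\eta$, where $Kn\eta^2\le1/2$, and all other pairs are at distance $1$. Choose an independent uniform $k$-subset $J$ of the labels. The request keeps exactly the points whose labels are in $J$, so $\mathbb E|\mathcal X'|=n/T$.

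Let $Q_0$ and $Q_1$ be the expected numbers of queries in training and in removal. Call a point *found* once a query involving it has returned $\eta$, and let $U$ be the final set of found points.

*Many retained points must be found.* Fix the labels, the request and a point $x\in\mathcal X'$. Modify the metric by giving $x$ a label of its own. Then $\mathcal X'$ has at most $K$ labels. While some label has no centroid, each draw of $K$-means++ repeats a label with probability at most $n\eta^2$. So $x$ is output with probability at least $1/2$.

With the same random choices, the executions on the two metrics coincide unless $x$ is found in the original one. In the original execution, $x$ is therefore found or output with probability at least $1/2$. Summing over $x$,
$$\mathbb E|U\cap\mathcal X'|\ge\frac n{2T}-K.\tag{10}$$

*Points found in training.* Consider a query involving a point $x$ that is not yet found and has been in fewer than $Tk/2$ queries. Condition on the mechanism's randomness, the answers so far, and all other labels. The label of $x$ is then uniform over more than $Tk/2$ values, so the query finds $x$ with probability at most $2/(Tk)$.

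Each query has two endpoints, so at most $4Q_0/(Tk)$ points are found in this way in expectation. The expected number of points that take part in at least $Tk/2$ queries is also at most $4Q_0/(Tk)$. Since $J$ is independent of training, the expected number of retained points found in training is at most $8Q_0/(T^2k)$.

*Points found in removal.* Call a query *informative* if it returns $1$ and both its endpoints are retained. Two distinct labels both lie in $J$ with probability at most $1/T^2$. So the expected number of informative queries in both stages is at most $Q_0/T^2+Q_1$. In expectation, at most $4(Q_0/T^2+Q_1)/k$ points take part in at least $k/2$ of them.

Now condition also on $J$ and $\mathcal X'$. A retained point that is not yet found and has been in fewer than $k/2$ informative queries has a label uniform over more than $k/2$ values. In expectation, at most $4Q_1/k$ such points are found during removal.

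Combining these counts with (10),
$$\frac n{2T}-K\le\frac{12Q_0}{T^2k}+\frac{8Q_1}k .$$
Since $Q_0\le2\lambda nk$ and $T\ge96\lambda$, the first term on the right is at most $n/(4T)$. Also $K\le n/(8T)$. Hence $Q_1\ge nk/(64T)=\Omega(nK/\lambda)$, and some fixed metric and request attain this average.

**Part 2.** Take $n$ points at pairwise distance $1$, and remove a fixed sequence of $t=\lfloor n/2\rfloor$ of them. Let $x$ and $y$ be two points that are never removed.

Suppose that, with probability $\pi>0$, a given output contains both although their distance has not yet been queried. The same event has probability $\pi$ when that one distance is changed to $\eta<1$. On the changed metric, $K$-means++ outputs both points with probability at most $K\eta^2$, a contradiction for small $\eta$. So, almost surely, every such pair appearing in an output has been queried.

By adaptive exactness, the $t$ outputs are independent, and each is a uniform $K$-subset of the current data. Each contains $\{x,y\}$ with probability at least $p=K(K-1)/n^2$. Since $tp\le1$, some output contains the pair with probability at least $1-(1-p)^t\ge tp/2$. There are $\Omega(n^2)$ such pairs, so the expected number of queries is $\Omega(n^2tp)=\Omega(nK^2)$.

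**Part 3.** Let $\xi=2n+1$. For a permutation $\sigma$ of $[n]$, place the point with identifier $i$ at $\xi^{\sigma(i)}$. Remove the points in decreasing order until two remain. Let $Q$ bound the expected total number of comparisons for every $\sigma$.

On each of these datasets, $2$-means++ misses the largest point with probability at most $n/(\xi-1)^2=1/(4n)$. By a union bound and Markov's inequality, with probability at least $1/2$ every output contains the current largest point and at most $4Q$ comparisons are made.

Consider the procedure that repeatedly compares the two centroids and requests removal of the larger. On the event above, it issues exactly the decreasing sequence and recovers $\sigma$ with at most $4Q+n$ comparisons. For some fixed value of the randomness, it does so for at least half of all permutations. Its answer is then determined by the outcomes of the comparisons, so $2^{4Q+n}\ge n!/2$. Hence $Q=\Omega(n\log n)$. ∎
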